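\documentclass[12pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\co}{co}
\title{On global subgradients and the minimax equality\\ for quadratically minorized functions: direct proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Syga proved that a local $\Phi_{lsc}$-subgradient of a $\Phi_{lsc}$-convex function on a Hilbert space gives rise to a global one, and related the minimax equality to a zero subgradient condition. We prove these results directly from the definitions. The first follows from one estimate for the difference of two quadratics, which also gives the optimal constant. The minimax theorems follow by adding subgradient inequalities, without the intersection property or any earlier minimax theorem. The same proof shows that Syga's sufficient condition is itself necessary. Neither argument uses lower semicontinuity.

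\medskip
\noindent\textbf{Mathematics Subject Classification:} 49J52; 49K35; 52A01
\end{abstract}

\section{Introduction}

In abstract convexity \cite{PR,Rub} the affine minorants of convex analysis are replaced by functions from another family. On a real Hilbert space $X$, identified with its dual, a natural family is
\begin{equation}\tag{*}\label{class}
\Phi_{lsc}:=\{x\mapsto -a\|x\|^2+\langle v,x\rangle+c\ :\ a\ge 0,\ v\in X,\ c\in\R\}.
\end{equation}
This note simplifies the proofs of the principal results obtained for this family by Syga \cite{S}.

The central result of \cite{S}, Proposition 3.5, is a \emph{globalization property} of the kind studied by Rolewicz \cite{Rol}: if $(a,v)$ is a local $\Phi_{lsc}$-subgradient of a proper $\Phi_{lsc}$-convex function $f$ at $\bar x$, then $(\bar a,v-2a\bar x+2\bar a\bar x)$ is a global one for some $\bar a\ge0$. The proof in \cite{S} first settles the case of zero slope in a lemma modelled on Ba\v{c}\'ak, Borwein, Eberhard and Mordukhovich \cite[Lemma 3.7]{BBEM}. It then rewrites the hypothesis in proximal form, tilts $f$, checks that the tilted function is $\Phi_{lsc}$-convex by a representation theorem, applies the lemma, and undoes these changes. The corresponding fact for prox-bounded functions on $\R^n$ is classical, see Rockafellar and Wets \cite[Proposition 8.46(f)]{RW}.

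We compare the local minorant with a global one directly, so that the lemma, the tilting and the representation theorem all drop out. The idea of using one minorant on a ball and another outside it belongs to the earlier proofs. What we offer here is a shorter execution of that idea, with a sharp constant. Our detailed comparison is with the proof in \cite{S}; the references \cite{BBEM,RW} are given for priority, and their proofs were not re-examined.

The second group of results in \cite{S}, Theorems 5.2--5.5, concerns the equality
$$
\sup_{y\in Y}\inf_{x\in X}L(x,y)=\inf_{x\in X}\sup_{y\in Y}L(x,y)
$$
for $L$ that is $\Phi_{lsc}$-convex in $x$ and concave in $y$. These theorems are stated in terms of a \emph{zero subgradient condition}. Their proofs pass, by two case analyses, to and from the \emph{intersection property} of Bednarczuk and Syga \cite{BS14,BS18}, which asks that two minorants have disjoint strict sublevel sets. They then invoke the general minimax theorem of \cite{S18}. The later paper \cite[Section 2.3]{BS20} keeps this route for sufficiency. Here we change the route: adding the subgradient inequalities already bounds $\sup\inf L$ from below.

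Section 2 fixes the notation. Section 3 contains the globalization theorem (Theorem \ref{glob}) and its consequence for subdifferentiability (Proposition \ref{prox}). Section 4 treats the zero subgradient condition (Proposition \ref{avg}), and Section 5 the minimax theorem (Theorem \ref{mm}). No cited result is used in the proofs of these four statements.

\section{The framework of $\Phi_{lsc}$-convexity}

Put $\bar\R:=\R\cup\{+\infty\}$, with $0\cdot(+\infty)=0$, and let $B(\delta,\bar x)$ be the open ball with radius $\delta$ and centre $\bar x$. We call $(a,v)$ the \emph{coefficients} of the function in \eqref{class}. For $f:X\to\bar\R$ let
$$
\dom f:=\{x\in X: f(x)<+\infty\},\qquad
\supp f:=\{\varphi\in\Phi_{lsc}:\varphi\le f\text{ on }X\}.
$$

\begin{definition}
A function $f:X\to\bar\R$ is \emph{quadratically minorized} if $\supp f\neq\emptyset$. It is \emph{proper} if, in addition, $\dom f\ne\emptyset$. It is \emph{$\Phi_{lsc}$-convex} if it is the pointwise supremum of $\supp f$.
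\end{definition}

Every $\Phi_{lsc}$-convex function $f:X\to\bar\R$ is quadratically minorized, since it does not take the value $-\infty$. Conversely, every lower semicontinuous quadratically minorized function is $\Phi_{lsc}$-convex \cite[Example 6.2]{Rub}. We need this converse only to see that the functions in Remark \ref{sharp} and Example \ref{level} belong to the class considered in \cite{S}.

\section{$\Phi_{lsc}$-subdifferential}

\begin{definition}[\cite{S}]
Let $f:X\to\bar\R$, $\bar x\in\dom f$ and $\varepsilon\ge0$. The set $\partial^\varepsilon_{lsc}f(\bar x)$ consists of the pairs $(a,v)\in[0,\infty)\times X$ such that
\begin{equation}\label{sub}
f(x)\ge f(\bar x)+\langle v,x-\bar x\rangle-a\bigl(\|x\|^2-\|\bar x\|^2\bigr)-\varepsilon
\end{equation}
for all $x\in X$. For $\varepsilon=0$ it is denoted by $\partial_{lsc}f(\bar x)$, and its elements are the (global) \emph{$\Phi_{lsc}$-subgradients}. Requiring \eqref{sub} with $\varepsilon=0$ only on some ball $B(\delta,\bar x)$, $\delta>0$, defines the set $\partial^{loc}_{lsc}f(\bar x)$ of \emph{local $\Phi_{lsc}$-subgradients}.
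\end{definition}

Thus $\partial_{lsc}f(\bar x)$ is the set of coefficients of those members of $\supp f$ that agree with $f$ at $\bar x$. This way of reading the definition is standard, cf.\ \cite[Proposition 2.1]{BS18}.

\begin{theorem}\label{glob}
Let $f:X\to\bar\R$ be quadratically minorized (for instance, proper and $\Phi_{lsc}$-convex), let $\bar x\in\dom f$, and let $(a,v)\in\partial^{loc}_{lsc}f(\bar x)$. Then, for some $\bar a\ge a$,
$$
(\bar a,\ v-2a\bar x+2\bar a\bar x)\in\partial_{lsc}f(\bar x).
$$
\end{theorem}

\begin{proof}
Let $\psi(x)$ be the right-hand side of \eqref{sub} with $\varepsilon=0$, so that $\psi\le f$ on some ball $B(\delta,\bar x)$. Take $\varphi\in\supp f$. Expand the quadratic $\psi-\varphi$ at $\bar x$, with constant term $d=f(\bar x)-\varphi(\bar x)\ge0$, linear coefficient $p\in X$ and leading coefficient $b\in\R$. For $\|h\|\ge\delta$,
\begin{equation}\label{key}
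(\psi-\varphi)(\bar x+h)=d+\langle p,h\rangle+b\|h\|^2\le k\|h\|^2,
\qquad k:=\max\Bigl\{0,\ \frac d{\delta^2}+\frac{\|p\|}{\delta}+b\Bigr\}.
\end{equation}
So $\psi-k\|\cdot-\bar x\|^2$ is at most $\psi$ on the ball and at most $\varphi$ outside it, hence at most $f$ everywhere. It agrees with $f$ at $\bar x$ and has coefficients $(a+k,v+2k\bar x)$. Take $\bar a=a+k$.
\end{proof}

\begin{remark}\label{sharp}
a) The hypothesis on $f$ is necessary, since a global subgradient provides a member of $\supp f$.

b) If $X\ne\{0\}$, the increment $k$ in \eqref{key} is the least nonnegative one that works for all $f$ with the given $\varphi,\psi,\bar x,\delta$, even among $\Phi_{lsc}$-convex functions. Indeed, let $f=\max\{\varphi,\psi\}$ on $B(\delta,\bar x)$ and $f=\varphi$ elsewhere. This function is lower semicontinuous, it is minorized by $\varphi$ on $X$ and by $\psi$ on the ball, and $f(\bar x)=\psi(\bar x)$. Choose $h$ with $\|h\|=\delta$ and $\langle p,h\rangle=\delta\|p\|$. If $\psi-k'\|\cdot-\bar x\|^2\le f$ with $k'\ge0$, then evaluation at $\bar x+h$ gives $d+\delta\|p\|+b\delta^2\le k'\delta^2$. Hence $k'\ge k$.
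\end{remark}

\subsection{$\Phi_{lsc}$-subdifferentiability}

The \emph{proximal subdifferential} $\partial_Pf(\bar x)$ is the set of $u\in X$ such that, for some $a\ge0$ and all $x$ near $\bar x$,
\begin{equation}\label{P}
f(x)\ge f(\bar x)+\langle u,x-\bar x\rangle-a\|x-\bar x\|^2 .
\end{equation}
The next statement contains \cite[Proposition 3.12]{S}.

\begin{proposition}\label{prox}
If $f:X\to\bar\R$ is quadratically minorized and $\bar x\in\dom f$, then
$$
\partial_Pf(\bar x)=\{v-2a\bar x\ :\ (a,v)\in\partial_{lsc}f(\bar x)\}.
$$
\end{proposition}

\begin{proof}
For $u=v-2a\bar x$ and $\varepsilon=0$, the right-hand sides of \eqref{sub} and \eqref{P} coincide. This proves the formula with $\partial^{loc}_{lsc}$ in place of $\partial_{lsc}$. Global subgradients are local ones, and Theorem \ref{glob} turns a local one into a global one without changing $v-2a\bar x$.
\end{proof}

For example, if $f$ has a $\lambda$-Lipschitz G\^ateaux derivative near $\bar x$, then integration along segments gives \eqref{P} with $u=f'(\bar x)$ and $a=\lambda/2$. Hence a quadratically minorized function that is $C^{1,1}$ or $C^2$ near $\bar x$ has a global $\Phi_{lsc}$-subgradient there, as in \cite[Propositions 3.8 and 3.10]{S}.

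\section{Zero subgradient condition}

\begin{definition}[\cite{S}]
Let $f,g:X\to\bar\R$ and $\varepsilon\ge0$. The functions $f,g$ satisfy $ZS(\varepsilon,x_1,x_2)$ if $x_1\in\dom f$, $x_2\in\dom g$ and
$$
(0,0)\in\co\bigl(\partial^\varepsilon_{lsc}f(x_1)\cup\partial^\varepsilon_{lsc}g(x_2)\bigr),
$$
where $\co$ denotes the convex hull. We abbreviate $ZS(\varepsilon,\bar x,\bar x)$ to $ZS(\varepsilon,\bar x)$.
\end{definition}

The condition $ZS(\varepsilon,\bar x)$ makes $\bar x$ an $\varepsilon$-minimizer of a convex combination of $f$ and $g$.

\begin{proposition}\label{avg}
If $f,g$ satisfy $ZS(\varepsilon,\bar x)$, then there is $t\in[0,1]$ such that
$$
tf(x)+(1-t)g(x)\ge tf(\bar x)+(1-t)g(\bar x)-\varepsilon\qquad\text{for all }x\in X.
$$
\end{proposition}

\begin{proof}
Write $(0,0)=\sum_{i=1}^n t_i(a_i,v_i)$ with $t_i>0$, $\sum_i t_i=1$ and $(a_i,v_i)\in\partial^\varepsilon_{lsc}f_i(\bar x)$, where each $f_i$ is $f$ or $g$. Add the corresponding inequalities \eqref{sub} with weights $t_i$. The terms containing $a_i$ and $v_i$ cancel, leaving $\sum_i t_if_i(x)\ge\sum_i t_if_i(\bar x)-\varepsilon$. Let $t$ be the total weight of $f$.
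\end{proof}

\section{Minimax theorem}

Let $Y$ be a nonempty convex subset of a real vector space. For $L:X\times Y\to\bar\R$ put
$$
L_y:=L(\cdot,y),\qquad V_*:=\sup_{y\in Y}\inf_{x\in X}L(x,y),\qquad V^*:=\inf_{x\in X}\sup_{y\in Y}L(x,y).
$$
The inequality $V_*\le V^*$ always holds.

\begin{theorem}\label{mm}
Suppose that $\dom L_y\neq\emptyset$ for each $y\in Y$ and that $L(x,\cdot)$ is concave for each $x\in X$. The following are equivalent.
\begin{description}
\item[(i)] $V_*=V^*$.
\item[(ii)] For each real $\beta<V^*$ there is $y\in Y$ such that, for each $\varepsilon>0$, some $\bar x\in\dom L_y$ satisfies $L_y(\bar x)\ge\beta$ and $(0,0)\in\partial^\varepsilon_{lsc}L_y(\bar x)$.
\item[(iii)] For each real $\beta<V^*$ and each $\varepsilon>0$ there are $y_1,y_2\in Y$ and $\bar x\in X$ such that
\begin{equation}\label{cert}
L_{y_1}(\bar x)\ge\beta,\quad L_{y_2}(\bar x)\ge\beta,\quad\text{and}\quad L_{y_1},L_{y_2}\text{ satisfy }ZS(\varepsilon,\bar x).
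\end{equation}
\end{description}
Moreover, if \eqref{cert} holds for some $y_1,y_2,\bar x$ with $\beta=V^*$ and $\varepsilon=0$, then $V_*=V^*$ and the supremum defining $V_*$ is attained.
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii). Since $\beta<V_*$, there is $y$ with $m:=\inf_XL_y>\beta$. The number $m$ is finite because $\dom L_y\ne\emptyset$. Any $\bar x$ with $L_y(\bar x)\le m+\varepsilon$ has the required properties.

(ii)$\Rightarrow$(iii). Take $y_1=y_2=y$.

(iii)$\Rightarrow$(i). Given \eqref{cert}, take $t$ from Proposition \ref{avg}. By concavity,
\begin{equation}\label{low}
L\bigl(x,ty_1+(1-t)y_2\bigr)\ge tL_{y_1}(x)+(1-t)L_{y_2}(x)\ge\beta-\varepsilon\qquad\text{for all }x\in X.
\end{equation}
Hence $V_*\ge\beta-\varepsilon$ for all real $\beta<V^*$ and all $\varepsilon>0$. This gives $V_*\ge V^*$, an inequality that is trivial if $V^*=-\infty$.

The last assertion is \eqref{low} with $\beta=V^*$ and $\varepsilon=0$.
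\end{proof}

\begin{remark}
a) In \cite{S}, $Y$ is a Hilbert space and the functions $L_y$ are proper and $\Phi_{lsc}$-convex, or real-valued and paraconvex. Theorem 5.2 of \cite{S} is then (iii)$\Rightarrow$(i). Its Theorem 5.4 says that under (i), for each $\beta<V^*$, there are $y_1,y_2$ such that for each $\varepsilon>0$ the functions $L_{y_1},L_{y_2}$ satisfy $ZS(\varepsilon,x_1,x_2)$ for some $x_1,x_2$. This follows from (ii), with $y_1=y_2$ and $x_1=x_2$. Its Theorems 5.3 and 5.5 are cases of the last assertion, where $\beta$ in Theorem 5.5 is read as $V^*$, as in Theorem 5.3.

b) Bounding a convex combination from below and then using concavity is also the mechanism behind the minimax theorem of \cite{S18}. There the combination is extracted from the intersection property; see also \cite[Proposition 5]{BS20}. That work is unnecessary here because the zero subgradient condition already supplies the weights. The choice of $y$ and of an approximate minimizer in (i)$\Rightarrow$(ii) has counterparts in the proofs of \cite[Theorems 6.3 and 3.2]{BS18}.
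\end{remark}

The necessary condition in \cite[Theorem 5.4]{S} omits the two level inequalities in \eqref{cert}. Without them it is not sufficient.

\begin{example}\label{level}
Let $X=Y=\R$ and $L(x,y)=y/(1+x^2)$. Then $L$ is linear in $y$, and each $L_y$ is bounded and continuous, hence $\Phi_{lsc}$-convex. Since $L_0\equiv0$, the pair $L_0,L_0$ satisfies $ZS(\varepsilon,\bar x)$ for all $\varepsilon\ge0$ and all $\bar x$. However, $V_*=\sup_y\min\{y,0\}=0$, whereas $V^*=+\infty$.
\end{example}

\end{document}
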